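\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\T}{{\rm T}}

\begin{document}

\title{A Short Proof of the Receding Horizon Consensus Condition for Linear Agents with Common Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the necessary and sufficient consensus condition of Li and Yan for identical linear agents under distributed receding horizon control (RHC), on a fixed digraph in which every agent has a neighbor. For agents with common feedback gains, as the original proof tacitly assumes, we give a short self-contained proof. It uses one eigenvector and one sum of nonnegative terms. It needs no Jordan or Schur form and no theorem on the multiplicity of Laplacian eigenvalues. With the signs of the gains corrected, the condition is always sufficient. It is also necessary, except that a spanning tree may be absent when all trajectories tend to zero. Two exact examples show that neither this exception nor the assumption of common gains can be dropped.
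\end{abstract}

\section{INTRODUCTION}\label{sec_intro}
Consensus of identical linear agents is usually decided by testing one small matrix for each eigenvalue of the graph Laplacian. Li and Yan \cite{LiYan} derived such a test for agents whose inputs are generated by distributed receding horizon control (RHC). Their main result, Theorem~2 of \cite{LiYan}, equates consensus with two conditions: the graph has a spanning tree, and the test matrix is stable at every nonzero eigenvalue of the normalized Laplacian. The aim of this paper is to prove that criterion with as little machinery as possible.

In the literature, criteria of this type rest on two ingredients. The first is a decomposition of the network dynamics. For example, Fax and Murray \cite{FaxMurray} bring the Laplacian to Schur form, which makes the stacked closed-loop matrix block triangular. The proof in \cite{LiYan} passes to the differences $x_i-x_1$, finds the spectrum of the reduced Laplacian by a similarity, and then takes its Jordan form. Related criteria appear in \cite{YouXie,XiaScardovi}. Chen \cite{Chen} gives a brief continuous-time derivation by diagonalizing the reduced Laplacian, which is not possible for every digraph.

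The second ingredient is the theorem that zero is an algebraically simple Laplacian eigenvalue exactly when the graph has a spanning tree; see Agaev and Chebotarev \cite{Agaev}, Ren and Beard \cite{RenBeard}, and Caughman and Veerman \cite{Caughman}. It is quoted without proof in \cite{LiYan}. The simplest earlier argument for general digraphs that we know of combines this theorem with the Schur form.

This paper makes two contributions.
\begin{itemize}
\item For agents with common gains, the criterion is proved without either ingredient. We restrict the matrix of states to the vectors whose entries sum to zero. A common eigenvector of two commuting maps then replaces the decomposition, and a sign argument replaces the multiplicity theorem. Both devices are classical elsewhere. Commuting left and right multiplications are the standard tool for the Sylvester equation \cite{Bhatia}. The sign argument is a finite version of the fact that the positive part of a fixed point of a Markov operator is again fixed \cite{Lasota}.
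\item We determine how much of the printed statement is true. Read literally it is false, even after a sign slip in the gains is repaired. Sufficiency can fail if the gains depend on the agent, and the spanning tree is not necessary if all trajectories tend to zero. We give a counterexample for each point. For common gains, every other implication in the statement is proved.
\end{itemize}

Section~\ref{sec_problem} fixes the model, and Section~\ref{sec_protocol} derives the protocol. Section~\ref{sec_analysis} proves the consensus condition. The counterexamples are in Section~\ref{sec_cases}, and Section~\ref{sec_conclusion} concludes. All comments on \cite{LiYan} refer to its arXiv text.

We write $\|x\|_P^2=x^\T Px$, denote the all-ones vector by $\mathbf{1}$, and denote the $i$th unit vector by $e_i$. A linear map of a finite-dimensional complex space to itself is \emph{stable} if all its eigenvalues have modulus less than one. We use two textbook facts about such a map: it has an eigenvector if the space is nonzero, and it is stable if and only if its powers tend to zero.

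\section{Problem Formulation}\label{sec_problem}
There are $M\geqslant2$ agents, with dynamics
\begin{equation}\label{eq_agent}
x_i(k+1)=Ax_i(k)+Bu_i(k),\qquad x_i(k)\in\mathbb{R}^n,\quad u_i(k)\in\mathbb{R}^m .
\end{equation}
Controllability of $(A,B)$, assumed in \cite{LiYan}, will not be needed.

Agent $i$ receives the states of a fixed set $\mathcal{N}_i$ of other agents, its neighbors. The digraph $\mathcal{G}$ has an edge from $j$ to $i$ when $j\in\mathcal{N}_i$. Its normalized Laplacian $\Gamma\in\mathbb{R}^{M\times M}$ is given by
\begin{equation}\label{eq_Gamma}
(\Gamma s)_i=s_i-\frac{1}{|\mathcal{N}_i|}\sum_{j\in\mathcal{N}_i}s_j,\qquad s\in\mathbb{R}^M .
\end{equation}
Here, as in \cite{LiYan}, the definition of $\Gamma$ requires every $\mathcal{N}_i$ to be nonempty, and we assume this throughout.

The graph has a \emph{spanning tree} if some agent, a \emph{root}, has a directed path to every other agent. A set $\mathcal{C}$ of agents is \emph{closed} if $\mathcal{N}_i\subseteq\mathcal{C}$ for all $i\in\mathcal{C}$. No path enters a closed set from outside, so a root belongs to every nonempty closed set.

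\begin{definition}
A protocol achieves \emph{consensus} if $x_i(k)-x_j(k)\to0$ as $k\to\infty$, for all $i,j$ and all initial states.
\end{definition}

\section{Distributed RHC Protocol}\label{sec_protocol}
This section recalls the scheme of \cite{LiYan} and computes its feedback law.

\subsection{The RHC Scheme}
Fix a horizon $N\geqslant1$ and symmetric positive definite weights $Q_i$, $Q_{iN}$ and $R$. Following \cite[Theorem~2]{LiYan}, the input weight of agent $i$ is $R_i=|\mathcal{N}_i|R$.

\begin{problem}\label{prob}
At time $k$, agent $i$ minimizes
\begin{equation*}
\sum_{t=0}^{N-1}\Big(\|\hat u(t)\|_{R_i}^2+\sum_{j\in\mathcal{N}_i}\|\hat x(t)-x_j(k)\|_{Q_i}^2\Big)+\sum_{j\in\mathcal{N}_i}\|\hat x(N)-x_j(k)\|_{Q_{iN}}^2
\end{equation*}
subject to $\hat x(0)=x_i(k)$ and $\hat x(t+1)=A\hat x(t)+B\hat u(t)$. It applies the optimal $\hat u(0)$ as $u_i(k)$.
\end{problem}

\subsection{Explicit Form of the Protocol}
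Starting from $P_i(N)=Q_{iN}$ and $\Delta_i(N)=-Q_{iN}$, define for $t=N-1,\ldots,0$
\begin{align*}
S_i(t)&=R+B^\T P_i(t+1)B,\\
K_i(t)&=S_i(t)^{-1}B^\T P_i(t+1)A,\qquad G_i(t)=S_i(t)^{-1}B^\T\Delta_i(t+1),\\
P_i(t)&=Q_i+K_i(t)^\T RK_i(t)+(A-BK_i(t))^\T P_i(t+1)(A-BK_i(t)),\\
\Delta_i(t)&=(A-BK_i(t))^\T\Delta_i(t+1)-Q_i .
\end{align*}
By induction, all $P_i(t)$ and $S_i(t)$ are positive definite. The \emph{gains} of agent $i$ are $K_i=K_i(0)$ and $G_i=G_i(0)$. The next result corresponds to \cite[Theorem~1]{LiYan}. We obtain it by the usual dynamic programming argument for linear quadratic tracking.

\begin{theorem}\label{thm_protocol}
Problem~\ref{prob} has a unique solution, and
\begin{equation}\label{eq_protocol}
u_i(k)=-K_ix_i(k)-G_iz_i(k),\qquad z_i(k)=\frac{1}{|\mathcal{N}_i|}\sum_{j\in\mathcal{N}_i}x_j(k).
\end{equation}
\end{theorem}

\begin{IEEEproof}
Put $z=z_i(k)$ and $V_t(x)=\|x\|_{P_i(t)}^2+2x^\T\Delta_i(t)z$. Divide the cost by $|\mathcal{N}_i|$. Up to constants, the terminal cost becomes $V_N$ and the stage cost becomes $\ell(x,u)=\|u\|_R^2+\|x\|_{Q_i}^2-2x^\T Q_iz$. Completing the square in $u$ gives
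\begin{equation*}
\ell(x,u)+V_{t+1}(Ax+Bu)-V_t(x)=\|u+K_i(t)x+G_i(t)z\|_{S_i(t)}^2-\|G_i(t)z\|_{S_i(t)}^2 .
\end{equation*}
Summing over $t$ shows that the cost is a constant plus $\sum_t\|\hat u(t)+K_i(t)\hat x(t)+G_i(t)z\|_{S_i(t)}^2$. Exactly one input sequence makes all these squares vanish, and its first term is (\ref{eq_protocol}).
\end{IEEEproof}

\begin{remark}\label{rem_sign}
The formulas above agree with those of \cite{LiYan}. Indeed, $P_i(t)=Q_i+(A-BK_i(t))^\T P_i(t+1)A$, and with $S=R+B^\T PB$ one has
\begin{equation*}
(I+PBR^{-1}B^\T)^{-1}=I-PBS^{-1}B^\T,\qquad R^{-1}B^\T(I+PBR^{-1}B^\T)^{-1}=S^{-1}B^\T .
\end{equation*}
The statement of \cite[Theorem~2]{LiYan} puts an extra minus sign in front of $K_i$ and $G_i$. This is a slip: the closed-loop equation in its proof, and the gain formulas in Section~IV-B of that paper, use the signs adopted here.
\end{remark}

\section{Consensus Analysis}\label{sec_analysis}
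This section proves the consensus condition and then compares the proof with the earlier ones.

\subsection{Necessary and Sufficient Condition}
The agents have \emph{common gains} if $K_i=K$ and $G_i=G$ for all $i$. This holds whenever $Q_i$ and $Q_{iN}$ do not depend on $i$. The proof in \cite{LiYan} assumes common gains tacitly, since it writes the stacked dynamics with a single block $A-BK_i$ and a single block $BG_i$. Put
\begin{equation*}
F=A-BK-BG,\qquad H=BG,\qquad\text{so that}\quad F+\lambda H=A-BK+(\lambda-1)BG .
\end{equation*}

\begin{theorem}\label{thm_main}
Let the agents (\ref{eq_agent}), each with at least one neighbor, use the protocol (\ref{eq_protocol}) with common gains. Consider the conditions
\begin{itemize}
\item[(a)] $\mathcal{G}$ has a spanning tree;
\item[(b)] $A-BK+(\lambda-1)BG$ is stable for every nonzero eigenvalue $\lambda$ of $\Gamma$.
\end{itemize}
Consensus is achieved if and only if (b) holds and, in addition, (a) holds or $F$ is stable. If consensus is achieved without (a), then every trajectory tends to zero. In particular, if some trajectory does not tend to zero, consensus is equivalent to (a) and (b).
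\end{theorem}

The proof uses one lemma. Let $Z=\{v\in\mathbb{C}^M:\mathbf{1}^\T v=0\}$. Since $\Gamma\mathbf{1}=0$, the matrix $\Gamma^\T$ maps $\mathbb{C}^M$ into $Z$.

\begin{lemma}\label{lem_sign}
If $\mathcal{G}$ has a spanning tree, then no nonzero $v\in Z$ satisfies $\Gamma^\T v=0$.
\end{lemma}

\begin{IEEEproof}
Suppose such a $v$ exists. Taking its real or imaginary part, we may assume it is real. The set $\mathcal{C}=\{i:v_i>0\}$ is nonempty; let $s$ be its indicator vector. By (\ref{eq_Gamma}), $(\Gamma s)_i\geqslant0$ on $\mathcal{C}$ and $(\Gamma s)_i\leqslant0$ off $\mathcal{C}$. So all terms of the sum
\begin{equation*}
\sum_i v_i(\Gamma s)_i=v^\T\Gamma s=0
\end{equation*}
are nonnegative, and hence zero. For $i\in\mathcal{C}$ this says that $\mathcal{N}_i\subseteq\mathcal{C}$. Thus $\mathcal{C}$ is closed, and $v_r>0$ for every root $r$. The same argument for $-v$ gives $v_r<0$, a contradiction.
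\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm_main}]
By (\ref{eq_agent})--(\ref{eq_protocol}), the $n\times M$ matrix $X(k)=[x_1(k),\ldots,x_M(k)]$ satisfies
\begin{equation}\label{eq_loop}
X(k+1)=FX(k)+HX(k)\Gamma^\T .
\end{equation}
The vectors $e_i-e_j$ span $Z$. Hence consensus means that $X(k)v\to0$ for all $v\in Z$ and all $X(0)$.

\emph{Sufficiency.} On the space of linear maps $E:Z\to\mathbb{C}^n$, define $\Psi(E)=FE+HE\Gamma^\T$. By (\ref{eq_loop}), $X(k)|_Z=\Psi^k(X(0)|_Z)$, so it is enough to show that $\Psi$ is stable. Let $\mu$ be an eigenvalue of $\Psi$. The map $E\mapsto E\Gamma^\T$ commutes with $\Psi$, so it preserves the $\mu$-eigenspace of $\Psi$ and has an eigenvector $E\neq0$ in it. Writing $\lambda$ for the corresponding eigenvalue, we have
\begin{equation*}
E\Gamma^\T=\lambda E,\qquad (F+\lambda H)E=\Psi(E)=\mu E .
\end{equation*}
The first equation shows that $\Gamma^\T-\lambda I$ is singular on $Z$. So $\lambda$ is an eigenvalue of $\Gamma$, and under (a) it is nonzero by Lemma~\ref{lem_sign}. Therefore $F+\lambda H$ is stable: by (b) if $\lambda\neq0$, and by the assumption on $F$ otherwise. The second equation shows that $\mu$ is an eigenvalue of $F+\lambda H$. Hence $|\mu|<1$.

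\emph{Necessity of (b).} Assume consensus, and let $\Gamma^\T v=\lambda v$ with $\lambda\neq0$ and $v\neq0$. Then $v=\lambda^{-1}\Gamma^\T v\in Z$, and (\ref{eq_loop}) gives
\begin{equation*}
(F+\lambda H)^kX(0)v=X(k)v\to0 .
\end{equation*}
As $X(0)$ ranges over the real matrices, the vectors $X(0)v$ span $\mathbb{C}^n$. Hence $F+\lambda H$ is stable.

\emph{Consensus without (a).} Assume consensus, and suppose that there is no root. Take a minimal nonempty closed set $\mathcal{C}$ and an agent $r\in\mathcal{C}$. The other agents that cannot be reached from $r$ form a nonempty closed set $\mathcal{D}$. The set $\mathcal{C}\cap\mathcal{D}$ is closed and omits $r$, so it is empty by minimality.

Given any trajectory, reset the initial states in $\mathcal{D}$ to zero. Since both sets are closed, the states in $\mathcal{D}$ now stay zero, while those in $\mathcal{C}$ evolve as before. By consensus, the states in $\mathcal{C}$ tend to zero. By consensus again, so do all states of the original trajectory. Applying this to the trajectories $x_1(k)=\cdots=x_M(k)=F^k\xi$, $\xi\in\mathbb{R}^n$, shows that $F$ is stable.
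\end{IEEEproof}

For integrators of any order, and more generally in the following case, the exception does not occur.

\begin{corollary}
In the setting of Theorem~\ref{thm_main}, suppose that $1$ is an eigenvalue of $A$. Then consensus is achieved if and only if (a) and (b) hold.
\end{corollary}

\begin{IEEEproof}
Start all agents at a real vector $\xi\neq0$ with $A\xi=\xi$. The zero input has zero cost in Problem~\ref{prob}, so it is optimal and the agents stay at $\xi$. This trajectory does not tend to zero.
\end{IEEEproof}

\subsection{Comparison with Earlier Proofs}
A triangularization lists all eigenvalues of the closed loop with their multiplicities. One must then know how often the block for $\lambda=0$ occurs, which is why the theorem on algebraic simplicity enters. The proof above treats one eigenvalue at a time and counts nothing. It uses no change of coordinates and no Kronecker product, and the only spectral fact it needs about the graph is Lemma~\ref{lem_sign}.

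Nondiagonalizable Laplacians need no extra care. They do arise: the three-agent graph in \cite[Section~V-B]{LiYan} has $\mathcal{N}_1=\{2,3\}$, $\mathcal{N}_2=\{3\}$ and $\mathcal{N}_3=\{1,2\}$. For this graph $\det(\lambda I-\Gamma)=\lambda(\lambda-\frac32)^2$, while $\Gamma-\frac32I$ has rank two.

\begin{remark}
The corrected criterion can also be obtained by the classical route, so what is offered here is the shorter proof. An analogous exception is familiar for protocols that use relative states only, where it is excluded by assuming that $A$ is not stable; see, e.g., \cite{YouXie}. Under (\ref{eq_protocol}), agents that agree move according to $F$ rather than $A$. The first example below shows that instability of $A$ is then not enough.
\end{remark}

\section{Case Studies}\label{sec_cases}
Two examples show that the qualifications in Theorem~\ref{thm_main} are needed. Both satisfy all stated hypotheses of \cite[Theorem~2]{LiYan}. Take $n=m=N=1$, $A=a$, $B=R=Q_i=1$ and $Q_{iN}=q_i$. Then $K_i=aq_i/(1+q_i)$ and $G_i=-q_i/(1+q_i)$, so
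\begin{equation}\label{eq_scalar}
x_i(k+1)=\frac{ax_i(k)+q_iz_i(k)}{1+q_i},\qquad A-BK_i+(\lambda-1)BG_i=\frac{a+(1-\lambda)q_i}{1+q_i}.
\end{equation}

\subsection{Disconnected Network Case}
Let $a=-2$ and $q_i=4$, and let $\mathcal{G}$ be the disjoint union of two complete digraphs with three agents each. In a component $\{i,j,l\}$, (\ref{eq_scalar}) reads
\begin{equation*}
x_i(k+1)=\tfrac25\big(-x_i(k)+x_j(k)+x_l(k)\big).
\end{equation*}
Each step multiplies the sum of the three states by $2/5$ and their differences by $-4/5$. All six states therefore tend to zero. Consensus is achieved without a spanning tree, although the agents are open-loop unstable.

\subsection{Agent-dependent Gains Case}
Let two agents be each other's neighbor, with $a=2$, $q_1=1$ and $q_2=4$. There is a spanning tree, and the only nonzero eigenvalue of $\Gamma$ is $2$. At $\lambda=2$, the test value in (\ref{eq_scalar}) is $1/2$ for agent~1 and $-2/5$ for agent~2. So (b) holds whichever agent's gains are used. However, the closed loop
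\begin{equation*}
x_1(k+1)=x_1(k)+\tfrac12x_2(k),\qquad x_2(k+1)=\tfrac45x_1(k)+\tfrac25x_2(k)
\end{equation*}
has the solution $x_1(k)=5(7/5)^k$, $x_2(k)=4(7/5)^k$. The difference of the two states diverges, so consensus fails.

\section{CONCLUSIONS}\label{sec_conclusion}
For identical linear agents with common gains, each having a neighbor, the RHC consensus condition of Li and Yan follows from a common eigenvector and a sign argument. The stability condition (b) is always necessary, and together with a spanning tree it is sufficient. The spanning tree is necessary unless all trajectories tend to zero. The examples show that this exception occurs and that the criterion does not extend to agent-dependent gains.

\begin{thebibliography}{10}

\bibitem{LiYan}
H.~Li and W.~Yan, ``Receding horizon control based consensus scheme in general linear multi-agent systems,'' arXiv:1406.6167, 2014.

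\bibitem{FaxMurray}
J.~A. Fax and R.~M. Murray, ``Information flow and cooperative control of vehicle formations,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~9, pp. 1465--1476, 2004.

\bibitem{YouXie}
K.~You and L.~Xie, ``Network topology and communication data rate for consensusability of discrete-time multi-agent systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~56, no.~10, pp. 2262--2275, 2011.

\bibitem{XiaScardovi}
T.~Xia and L.~Scardovi, ``Output-feedback synchronizability of linear time-invariant systems,'' arXiv:1512.01910, 2015.

\bibitem{Chen}
T.~Chen, ``Another approach to consensus of multi-agents,'' arXiv:1807.05342, 2018.

\bibitem{Agaev}
R.~P. Agaev and P.~Yu. Chebotarev, ``The matrix of maximum out forests of a digraph and its applications,'' \emph{Automation and Remote Control}, vol.~61, pp. 1424--1450, 2000.

\bibitem{RenBeard}
W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, pp. 655--661, 2005.

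\bibitem{Caughman}
J.~S. Caughman and J.~J.~P. Veerman, ``Kernels of directed graph Laplacians,'' \emph{Electronic Journal of Combinatorics}, vol.~13, paper R39, 2006.

\bibitem{Bhatia}
R.~Bhatia and P.~Rosenthal, ``How and why to solve the operator equation $AX-XB=Y$,'' \emph{Bulletin of the London Mathematical Society}, vol.~29, pp. 1--21, 1997.

\bibitem{Lasota}
A.~Lasota and M.~C. Mackey, \emph{Chaos, Fractals, and Noise: Stochastic Aspects of Dynamics}, 2nd~ed. Springer, 1994, ch.~3.

\end{thebibliography}

\end{document}
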